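# How Far Is a Query from Being Stable? Computable Growth Exponents for Pruning and Optimization on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schema-guided query induction learns from pruned documents and requires the target query to be stable under the pruning. We measure a failure of stability by the number of nodes that must be put back. For every deterministic schema, MSO-definable pruning strategy and MSO query, we prove that the worst case of this number over documents of size at most $n$ has a growth exponent $\alpha$, which can be computed to any precision. These exponents are dense in $[0,1]$ and can be transcendental, and whether $\alpha\le 1/2$ is undecidable.

The positive result is a case of a general theorem. For finitely many MSO minimization and maximization problems on a regular tree language, the set of jointly achievable exponents converges to a compact set at a computable rate. In particular, min-plus and max-plus tree automata with nonnegative integer weights have computable growth exponents. The main tool is a theorem that rescales strategies in two-player games on products of max-plus matrices.

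## Motivations

Systems that infer node-selecting queries from XML examples first discard the subtrees that seem irrelevant [Carme et al., 2007]. Champavère [2010] lets a schema guide this pruning. He calls a query *stable* if the discarded parts cannot affect the answers on the retained part, and takes stability as the condition for learning; see also [Niehren et al., 2013].

That work proposes stability as the basis of a difficulty scale for queries. Stability itself is a yes-or-no property, which leaves three questions:

- If a query is not stable, how much more of a document must be kept?
- How much can a schema save?
- Can these amounts be computed from the query and the schema?

The amounts are optima of problems definable in monadic second-order logic (MSO). Their growth is therefore a question about min-plus tree automata.

## Earlier Work on Growth Rates

- **Boundedness** is decidable for min-plus automata with nonnegative weights, on words [Hashiguchi, 1982] and on trees [Colcombet & Löding, 2010]. This does not give the growth of an unbounded automaton.
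- **On words**, max-plus automata with nonnegative weights have computable rational exponents [Colcombet et al., 2014]. Min-plus automata can be compared approximately [Colcombet & Daviaud, 2016], which makes the tropical joint spectral radius approximable [Daviaud et al., 2017].
- **On trees**, automata over $(\mathbb N,+,\times)$ have a computable integer degree when their growth is polynomial [Gallot et al., 2026]. Exponential growth rates of nonnegative bilinear systems are also computable [Bui, 2022]. These results sum over runs, whereas we optimize over them.
- **In games**, two-player escape rates exist for nonexpansive maps [Akian et al., 2024]. They come from a subadditive sequence. The individual matrix entries that we must control are not subadditive.

To our knowledge, neither the existence nor the computability of growth exponents was known for min-plus or max-plus tree automata.

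## Contributions

- **Joint growth of MSO optima.** For MSO-definable optima $f_1,\dots,f_d$ on a regular tree language, the sets of vectors $(\log_n\max(1,f_i(t)))_i$ with $|t|\le n$ converge at a computable rate (Theorem 2).
- **A numerical difficulty scale.** The exponent of the number of nodes needed to restore stability is a computable real. So is the exponent of the largest saving due to a schema (Corollary 2).
- **Approximation is the best possible.** The scale encodes joint spectral radii, and exact comparison with $1/2$ is undecidable (Theorem 3, Corollary 3).
- **Rescaling of strategies.** A finite strategy in a max-plus matrix game can be stretched by any real factor $M\ge1$, with an error that is relatively small on long plays (Theorem 1).

## Outline

1. Trees, Schemas and Measures
2. Stability Defect
3. Max-Plus Games
4. Rescaling Plans
5. Growth Results
6. Possible Exponents

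## 1. Trees, Schemas and Measures

Trees are finite, ordered and unranked, with labels in a finite alphabet $\Sigma$. We write $|t|$ for the number of nodes. The Curryfied encoding recursively turns $a(t_1,\dots,t_m)$ into the binary term $(\cdots(a@t_1)@\cdots)@t_m$. Its leaves correspond to the nodes of the tree.

A *stepwise automaton* is a bottom-up automaton on encodings. Stepwise automata and MSO formulas define the same languages, effectively, and such languages are called *regular* [Thatcher & Wright, 1968; Carme et al., 2004].

A *schema* $D$ is a deterministic stepwise automaton with nonempty language $L(D)$. The universal schema $\mathcal U$ has one state and accepts all trees. A *regular query* $Q$ is given by an MSO formula with one free node variable, and selects a set $Q(t)$ of nodes.

**Definition 1.** Let $L$ be regular, and let $\varphi(X)$ be an MSO formula satisfied by at least one set of nodes in each tree of $L$. The functions
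$$t\mapsto\min\{|X|:t\models\varphi(X)\}\qquad\text{and}\qquad t\mapsto\max\{|X|:t\models\varphi(X)\}$$
are *regular measures* on $L$.

Size, height and $|Q(t)|$ are examples. We write $f^+=\max(1,f)$. A real number attached to automata and formulas is *computable* if an algorithm, given them and a rational $\varepsilon>0$, approximates it within $\varepsilon$.

## 2. Stability Defect

### Pruning and Stability

We recall the notions of [Champavère, 2010]. A *prefix* of $t\in L(D)$ is a set $X$ of nodes closed under ancestors. A *$D$-completion* of $X$ replaces each maximal subtree outside $X$ by any tree on which $D$ reaches the same state. The prefix is *stable* for $Q$ if
$$Q(t')\cap X=Q(t)\cap X\quad\text{for every $D$-completion }t'.$$

A *pruning strategy* $P$ is an MSO-definable rule that, given $t$ annotated with $Q(t)$, chooses a prefix $P_Q(t)\supseteq Q(t)$. *Path-only pruning* chooses the least such prefix. The query is *$P$-stable* if $P_Q(t)$ is stable for every $t\in L(D)$.

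### How Much Must Be Put Back?

Say that a node wins if it is labelled *yes* or has two winning children, and let $Q$ select the root if it wins. Take the complete ternary tree of height $h$ in which exactly the leaves are labelled *yes*.

Path-only pruning keeps just the root, which is not stable under $\mathcal U$. A stable prefix containing the root must keep two winning children of the root, two winning children of each of these, and so on. This takes about $2^h$ nodes out of $3^h$, so the exponent $\log_3 2$ appears.

**Definition 2.** The *defect* of $Q$ on $t\in L(D)$ is
$$\operatorname{def}_{D,P,Q}(t)=\min\{|X\setminus P_Q(t)|: X\supseteq P_Q(t)\text{ is a stable prefix}\}.$$

The minimum exists because the whole tree is stable. A query is $P$-stable exactly when its defect is identically zero.

**Lemma 1.** *The defect is effectively a regular measure on $L(D)$.*

*Proof.* It suffices to express stability of a prefix $X$ in MSO. Let $B$ be a complete deterministic automaton recognizing the trees with one marked node that $Q$ selects. Compute the pairs of states that $D$ and $B$ can reach on a common unmarked tree.

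Then $X$ is unstable if and only if we can choose a node $v\in X$ and, for each pruned subtree, a $B$-state paired with its $D$-state, with the following property: running $B$ from these states, with $v$ marked, gives the opposite verdict to that on $t$. An MSO formula can guess these states and the run. ∎

## 3. Max-Plus Games

### Matrices

We use $k\times k$ matrices over $\mathbb R\cup\{-\infty\}$ with the product
$$(AB)(p,q)=\max_s\,\bigl(A(p,s)+B(s,q)\bigr).$$
For $\lambda\ge0$, the matrix $\lambda\cdot A$ is obtained by multiplying the finite entries of $A$ by $\lambda$. The *support* of $A$ is $0\cdot A$. Note that $\lambda\cdot(AB)=(\lambda\cdot A)(\lambda\cdot B)$.

For matrices with equal supports, $\operatorname{dist}(A,B)$ is the largest absolute difference between corresponding finite entries. For different supports it is infinite. We constantly use
$$\operatorname{dist}(AB,A'B')\le\operatorname{dist}(A,A')+\operatorname{dist}(B,B').\tag{1}$$

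### Arenas and Plans

An *arena* is a finite directed multigraph with vertex set $V$ and the following data.

- Each vertex has a family of *moves*, each a nonempty set of outgoing edges. One player chooses a move, and the opponent chooses an edge in it.
- Each edge $e$ has a matrix $A_e$ whose finite entries lie in $[-1,1]$.
- Index $1$ is a *clock*: $A_e(1,1)=1$, and the other entries of row and column $1$ are $-\infty$.

For a path $w$, let $A_w$ be the product of its matrices and $E_w$ the support of $A_w$. The finite entries of $A_w$ have absolute value at most $|w|$, and $A_w(1,1)=|w|$. Hence
$$\operatorname{dist}(\lambda\cdot A_w,\lambda'\cdot A_w)=|\lambda-\lambda'|\,|w|.\tag{2}$$

A *plan* from a vertex is a finite strategy tree. It either stops, or gives a move and a further plan for each edge of that move. Its *plays* are the paths after which it stops. Its *height* is their greatest length.

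**Definition 3.** A path $w'$ *imitates* $w$ *at scale $m>0$ with error $\eta$* if the two paths have the same first vertex and the same last vertex, and
$$\operatorname{dist}(A_{w'},m\cdot A_w)\le m\eta.$$

By (1), errors add when imitations at the same scale are concatenated.

**Theorem 1 (Rescaling).** *Every arena has an integer constant $c$, computable from $k$ and $|V|$, with the following property. For every $0<\varepsilon\le1/2$, plan $\sigma$ and real $M\ge1$, there is a plan $\sigma'$ from the same vertex, each of whose plays imitates some play $w$ of $\sigma$ at scale $M$ with error*
$$\varepsilon|w|+2^{\varepsilon^{-c}}.$$

The error bound is independent of $\sigma$ and $M$. We prove the theorem in Section 4, after deriving the consequence that we need.

### Values

A vertex without moves is *terminal*. A plan is *complete* if all its plays end at terminal vertices. Fix a start vertex from which there is a complete plan.

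Let $\Lambda\ge1$, and let $\lambda\in([-\Lambda,\Lambda]\cup\{-\infty\})^k$ with $\lambda_1$ finite. For real $r>0$, define
$$g_r(w)=\max\Bigl(0,\ \max_{p,q}\bigl(r\lambda_p+A_w(p,q)\bigr)\Bigr),\qquad
\operatorname{val}(r)=\min_{\sigma\text{ complete}}\ \max_{w\text{ play of }\sigma}g_r(w).$$
The minimum exists because the clock gives $g_r(w)\ge|w|-\Lambda r$.

**Proposition 1.** *There is an integer $c$, computable from $k$ and $|V|$, such that for $0<\varepsilon\le1/2$ and $r,r'\ge2^{(\Lambda/\varepsilon)^c}$,*
$$\left|\frac{\operatorname{val}(r)}r-\frac{\operatorname{val}(r')}{r'}\right|\le\varepsilon.$$

*Proof.* By symmetry, let $r'=Mr$ with $M\ge1$. The attractor construction gives a complete plan of height at most $|V|$. So $\operatorname{val}(r)\le(\Lambda+1)r$ for $r\ge|V|$, and an optimal plan has height at most
$$H=\lceil(2\Lambda+1)r\rceil\le4\Lambda r.$$

Apply Theorem 1 with precision $\varepsilon/(8\Lambda)$. For a suitable $c$, the error on plays of length at most $H$ is then at most $\varepsilon r$. If $w'$ imitates $w$ at scale $M$ with this error, then
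$$|g_{r'}(w')-Mg_r(w)|\le\varepsilon r',\qquad |w'|\ge M|w|-\varepsilon r'.$$
Rescaling an optimal plan therefore gives $\operatorname{val}(r')\le M\operatorname{val}(r)+\varepsilon r'$.

For the other direction we rescale a strategy of the opponent. The *dual arena* has the same graph, matrices and terminal vertices. Its moves at a nonterminal vertex are the sets of outgoing edges that meet every original move there.

The first player cannot force, within $H$ steps, a path to a terminal vertex with $g_r<\operatorname{val}(r)$. By backward induction there is thus a dual plan of height at most $H$ in which every play either

- ends at a terminal vertex and has $g_r\ge\operatorname{val}(r)$, or
- has length $H$.

Rescale it to a dual plan $\sigma'$, and let $\tau$ be any complete plan of the original arena. Follow edges common to the moves of $\tau$ and $\sigma'$ until $\sigma'$ stops. The plan $\tau$ cannot stop earlier, since it stops only at terminal vertices. We obtain a play $w'$ of $\sigma'$ that extends to a play $w''$ of $\tau$.

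If $w'$ imitates a play of the first kind, then $w''=w'$ and $g_{r'}(w'')\ge M\operatorname{val}(r)-\varepsilon r'$. Otherwise,
$$g_{r'}(w'')\ge MH-\varepsilon r'-\Lambda r'\ge(\Lambda+1)r'-\varepsilon r'\ge M\operatorname{val}(r)-\varepsilon r'.$$
Hence $\operatorname{val}(r')\ge M\operatorname{val}(r)-\varepsilon r'$. ∎

## 4. Rescaling Plans

### Why Not Repeat Loops?

A single path can be stretched by repeating its loops. In a game, the opponent may answer differently at each repetition, and may end a loop just after we have started to stretch it.

We meet the first difficulty by following one play of the original plan as a guide, and choosing which answers advance it. This device comes from approachability and differential games [Blackwell, 1956; Krasovskii & Subbotin, 1988]. We meet the second by raising the scale gradually within a loop, so that the imitation is accurate whenever the loop ends.

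Three further ingredients are borrowed. Adding vertices one at a time follows the proof of Kleene's theorem. The treatment of matrices with a common idempotent support is close to [Colcombet & Daviaud, 2016]. The parser in the proof of Theorem 1 is a form of the deterministic factorizations of [Colcombet, 2007].

### Adding One Vertex

Call a set of paths *scalable* if the conclusion of Theorem 1 holds, for some constant $c$, for all plans whose plays lie in that set. For $W\subseteq V$, let $\operatorname{Paths}(W)$ consist of the paths whose internal vertices all belong to $W$. A *loop at $z$* is a nonempty path from $z$ to $z$.

**Lemma 2.** *Suppose that $\operatorname{Paths}(W)$ is scalable, that $z\notin W$, and that $E_uE_v=E_u$ for all loops $u,v$ at $z$. Then $\operatorname{Paths}(W\cup\{z\})$ is scalable. Its constant is computable from the old constant, $k$ and $|V|$.*

*Proof.* Let $1/\varepsilon\ge2$ be an integer, and let $K=2^{\varepsilon^{-c}}$ be the additive error for $\operatorname{Paths}(W)$. All plans to be imitated below have their plays in $\operatorname{Paths}(W\cup\{z\})$.

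**Step 1: few visits.** If every play of a plan has at most $s$ internal visits to $z$, the plan can be imitated at any scale $m\ge1$ with error
$$\varepsilon|w|+(s+1)K.\tag{3}$$
Indeed, cut the plan at the first arrival in $z$ and rescale this top part by hypothesis. Then continue inductively from the position that was imitated.

If there is no loop at $z$, this proves the lemma. Otherwise, fix the support $E$ of one loop. For every loop $u$ at $z$,
$$EE=E,\qquad E_uE=E_u,\qquad EE_u=E.$$
By the same cutting argument, at the price of an extra additive error $K$, we may assume that our plan starts at $z$.

Call a path from $z$ *ripe* if it has the form $w=ub$, where $b$ is a loop at $z$ without internal visits to $z$ and $|b|\le\varepsilon|w|$. By (1) and (2), both $A_w$ and $A_wE$ are then within $|b|$ of $A_uE_b=A_uE_bE$. So
$$\operatorname{dist}(A_w,A_wE)\le2\varepsilon|w|\qquad\text{for ripe }w.\tag{4}$$
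A *round* is a nonempty path from $z$ in $\operatorname{Paths}(W\cup\{z\})$ with no ripe proper prefix.

**Step 2: one round.** Set
$$\ell_0=\lceil(1+1/\varepsilon)K/\varepsilon\rceil,\qquad R=|V|(1+2/\varepsilon)^{k^2},\qquad G=\ell_0\,2^{R+R/\varepsilon}.$$

*Claim.* Let $\tau$ be a plan whose plays are rounds, and let $M\ge1$. There is a plan each of whose plays imitates a play $w$ of $\tau$, with error $6\varepsilon|w|$, at some scale $m\in[1,M]$. Moreover, $m=M$ whenever $|w|>G$.

To prove the claim, call a proper prefix of a play of $\tau$ a *station* if its length is $\ell_02^j$ for some $j\ge0$.

Consecutive internal visits to $z$ in a round, at lengths $a<a'$, satisfy $a'>(1+\varepsilon)a$, because the prefix of length $a'$ is not ripe. Since $(1+\varepsilon)^{1/\varepsilon}\ge2$, at most $1/\varepsilon$ such visits lie strictly between lengths $\ell$ and $2\ell$. So by (3), from a station of length $\ell$, the next at most $\ell$ steps of $\tau$ can be imitated at any scale $m\ge1$ with error $2\varepsilon\ell$.

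Two stations $u,w$ are *similar* if they end at the same vertex and
$$\operatorname{dist}(|u|^{-1}\cdot A_u,\ |w|^{-1}\cdot A_w)\le\varepsilon.$$
The entries of these matrices lie in $[-1,1]\cup\{-\infty\}$. Hence among any $R+1$ stations, two are similar.

The following procedure maintains a position $w$ of $\tau$ and a scale $m$. Stretching and rewinding change only these variables and make no move in the arena.

```text
follow τ until it stops or reaches a station
w ← the path followed;  m ← 1
while w is a station do
    if 2^R · m > M then
        m ← min(M, (1+ε)·m)                              // stretch
    else if w is similar to a station u that is a proper prefix of w then
        m ← m·|w|/|u|;  w ← u                            // rewind
    imitate at scale m the next |w| steps of τ from w (fewer if τ stops)
    extend w by the path that was imitated
```

*Accuracy.* We check that at the start of every iteration, the actual path imitates $w$ at scale $m$ with error $3\varepsilon|w|$. Initially the error is zero.

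A stretch changes $m\cdot A_w$ by at most $\varepsilon m|w|$, by (2). A rewind does so by similarity. Neither decreases $m|w|$, so the error is now at most $4\varepsilon\ell$, where $\ell$ is the current length of $w$. The extension raises the error to at most $6\varepsilon\ell$. If the new $w$ is a station, its length is $2\ell$ and the invariant is restored. Otherwise $w$ is a play, and the error is at most $6\varepsilon|w|$.

*Progress.* The scale never decreases, so no rewind follows a stretch. At the start of every iteration up to and including the first stretch, the stations that are proper prefixes of $w$ are pairwise dissimilar. There are at most $R$ of them, so $|w|\le\ell_02^R$ at those times.

A rewind therefore multiplies $m$ by a factor between $2$ and $2^R$. It follows that $m\le M$ always holds and that there are at most $\log_2M$ rewinds. As $\tau$ is finite, the procedure defines a finite plan.

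Finally, $R/\varepsilon$ stretches bring $m$ to $M$, and each iteration at most doubles $|w|$. So the procedure can end with $m<M$ only if $|w|\le G$. This proves the claim.

**Step 3: a sequence of rounds.** Let $\sigma$ be a plan from $z$ that does not stop at once. We maintain a position of $\sigma$, the *guide*, which is initially empty.

Take the part of $\sigma$ below the guide, and cut it as soon as the path from the guide becomes ripe. Its plays are rounds. Play the plan given by the claim, and let $w_i$ be the imitated round and $p_iM$ the scale used. Rounds are numbered from $0$, and
$$1/M\le p_i\le1,\qquad p_i<1\ \Longrightarrow\ |w_i|\le G.\tag{5}$$

If appending $w_i$ to the guide gives a play of $\sigma$, we append it and stop. Otherwise $w_i$ is ripe, and the actual path is back at $z$. We then either append $w_i$ to the guide ($\eta_i=1$) or leave the guide unchanged ($\eta_i=0$), and repeat.

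We always append $w_0$. For a later round $w_i$ that is not the last, put $C_i=EA_{w_i}E$. This matrix has support $E$. Let $\phi_i$ be the vector of its finite diagonal entries. They have absolute value at most $|w_i|$, and the clock entry equals $|w_i|$. Define
$$\delta_j=\sum_{i=1}^j(p_i-\eta_i)\phi_i,\qquad T_j=\sum_{i=1}^jp_i|w_i|.$$

If $p_j=1$, choose $\eta_j=1$. Otherwise choose $\eta_j$ to minimize the Euclidean norm of $\delta_j$. The identity
$$p\|\delta+(p-1)\phi\|^2+(1-p)\|\delta+p\phi\|^2=\|\delta\|^2+p(1-p)\|\phi\|^2$$
and (5) give $\|\delta_j\|^2\le kGT_j$ by induction. In the clock coordinate this yields
$$T_j-\sum_{i=1}^j\eta_i|w_i|\le\sqrt{kGT_j}\le\tfrac12(T_j+kG),$$
and therefore
$$T_j\le2\sum_{i=1}^j\eta_i|w_i|+kG.\tag{6}$$
The right side is bounded in terms of the height of $\sigma$, while $T_j\ge j/M$. So the procedure defines a finite plan $\sigma'$.

**Step 4: the total error.** Let $w'$ be a play of $\sigma'$, and let $w$ be the final guide. If there was only one round, then by (2) and (5), $w'$ imitates $w$ at scale $M$ with error $6\varepsilon|w|+G$.

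Otherwise let the rounds be $w_0,\dots,w_{r+1}$, and put $H=2|w|+kG$. By (6),
$$|w_0|+T_r+|w_{r+1}|\le H,\qquad \|\delta_j\|\le\Delta:=\sqrt{kGH}\quad(j\le r).$$
Consider
$$\Pi_p=A_{w_0}E\Bigl(\prod_{i=1}^rp_i\cdot C_i\Bigr)A_{w_{r+1}},\qquad
\Pi_\eta=A_{w_0}E\Bigl(\prod_{i=1}^r\eta_i\cdot C_i\Bigr)A_{w_{r+1}}.$$

By the claim, $M^{-1}\cdot A_{w'}$ is within $6\varepsilon H$ of $\prod_{i=0}^{r+1}p_i\cdot A_{w_i}$. Replacing $p_0$ and $p_{r+1}$ by $1$ costs at most $2G$, by (5). Inserting $E$ after every factor but the last costs at most $2\varepsilon H$, by (4), and gives $\Pi_p$ because $EE=E$. The same insertions turn $A_w$ into $\Pi_\eta$, because $0\cdot C_i=E$. Thus
$$\operatorname{dist}(M^{-1}\cdot A_{w'},\Pi_p)\le8\varepsilon H+2G,\qquad \operatorname{dist}(A_w,\Pi_\eta)\le\varepsilon H.\tag{7}$$

It remains to compare the two middle products. Their entries are maxima over the same index sequences $q_0,\dots,q_r$, namely those with $E(q_{i-1},q_i)=0$ for all $i$.

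Write $q\sim q'$ if $E(q,q')=E(q',q)=0$. Since $EE=E$, the relation "$E(q,q')=0$" is transitive, and so is $\sim$. Since $C_i=EC_iE$, the matrix $C_i$ is constant on the square of each $\sim$-class.

After a step with $q_{i-1}\not\sim q_i$, the index $q_{i-1}$ never recurs. So there are fewer than $k$ such steps. By (5), each contributes at most $G$ to the difference between the two weights of the sequence.

The other steps form at most $k$ intervals, each within one class. An interval $[a,b]$ within the class of $q$ contributes
$$\sum_{i=a}^b(p_i-\eta_i)C_i(q,q)=\delta_b(q)-\delta_{a-1}(q),$$
which has absolute value at most $2\Delta$. Hence
$$\operatorname{dist}(\Pi_p,\Pi_\eta)\le kG+2k\Delta\le kG+\varepsilon H+k^3G/\varepsilon.$$

Together with (7), this shows that $w'$ imitates $w$ at scale $M$ with error
$$20\varepsilon|w|+(10\varepsilon k+k+2+k^3/\varepsilon)\,G.$$
The logarithm of the additive term is bounded by an explicit polynomial in $1/\varepsilon$. To obtain a prescribed precision $\varepsilon_0$, take $\varepsilon=1/\lceil20/\varepsilon_0\rceil$. ∎

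### Proof of Theorem 1

Let $\mathbb B$ be the finite monoid of $k\times k$ matrices over $\{0,-\infty\}$. Call $s$ a *factor* of every product $asb$ in $\mathbb B$. For a set $I\subseteq\mathbb B$ closed under factors, let $Y_I$ consist of the paths whose nonempty proper prefixes all have support in $I$.

We prove by induction on $|I|$ that $Y_I$ is scalable in every arena of dimension $k$. The case $I=\mathbb B$ is the theorem. If $I$ is empty, the paths have length at most $1$, and $\sigma'=\sigma$ has error $1$.

Otherwise, among the ideals $\mathbb Bs\mathbb B$ with $s\in I$, choose one that is minimal under inclusion. Let $J$ be the set of elements of $I$ that generate it, and let $I'=I\setminus J$. By minimality,
$$\text{an element of $I$ with a factor in $J$ belongs to $J$.}\tag{8}$$
So $I'$ is closed under factors.

*The parser.* Form an arena with vertices $(v,s,x)$, where $v\in V$, $s\in\mathbb B$ and $x\in I'\cup\{\bot\}$. An edge $e$ from $v$ to $v'$ leads from $(v,s,x)$ to $(v',sE_e,x')$. Here $x'=xE_e$ if this belongs to $I'$, and $x'=\bot$ otherwise, with the convention $\bot E_e=E_e$. Moves and matrices are inherited. Put
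$$W=\{(v,s,x):x\ne\bot\},\qquad Z=\{(v,s,\bot):s\in J\}.$$
In this arena $\operatorname{Paths}(W)\subseteq Y_{I'}$, so $\operatorname{Paths}(W)$ is scalable by induction.

*Loops.* Let $u$ be a loop at $(v,s,\bot)\in Z$. Then $sE_u=s$, so $E_u\in I$. The prefix of $u$ up to the first return to $\bot$ has support outside $I'$, hence in $J$. By (8), $E_u\in J$.

We can therefore write $E_u=asb=(as)E_ub$, and so $E_u=(as)^jE_ub^j$ for all $j$. Choose $j\ge1$ with $(as)^j$ idempotent. Then
$$E_u=(as)^jE_u=(as)^j,$$
where the last equality uses $sE_u=s$. Every other loop $u'$ at this vertex also satisfies $sE_{u'}=s$, so $E_uE_{u'}=E_u$.

*Conclusion.* Lemma 2 lets us add the vertices of $Z$ one by one, so $\operatorname{Paths}(W\cup Z)$ is scalable. A plan from $v$ with plays in $Y_I$ lifts to a plan from $(v,\mathrm{Id},\bot)$. At an internal vertex with $x=\bot$, the component $s$ lies in $I$ and has a factor outside $I'$. By (8), this vertex belongs to $Z$.

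We can therefore rescale the lifted plan and project the result to the original arena. Every constant used is computable from $k$ and $|V|$. ∎

## 5. Growth Results

Fix a nonempty regular language $L$ and regular measures $f_1,\dots,f_d$ on $L$. Let $f_0(t)=|t|$. We design a game in which one player decomposes a tree into pieces, and the opponent follows one piece to check claims about the measures.

### Balanced Decompositions

An *object* is an encoded tree, or a context over $\Sigma\cup\{@\}$ with one hole $\square$. Its *size* is its number of $\Sigma$-leaves, which we require to be positive.

A *pattern* is a term built from $@$, at most one $\square$, and between $1$ and $11$ distinct variables of arity $0$ or $1$, each occurring once. Up to renaming, there are finitely many patterns. Substituting trees and contexts for the variables of a pattern $C$ gives an object $C[o_1,\dots,o_b]$. The next lemma is a variant of standard term balancing [Brent, 1974].

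**Lemma 3.** *Let $m\ge1$ be an integer. Every object of size at most $2m$ has the form $C[o_1,\dots,o_b]$, with all $o_j$ of size at most $m$.*

*Proof.* Call a node *heavy* if its subterm contains $\square$ or has size greater than $m$. If no node is heavy, one piece suffices.

Two disjoint subterms cannot both have size greater than $m$. So, apart from $\square$, at most one heavy node has no heavy child. Its two children give two pieces. At most one node has two heavy children, and the remaining heavy nodes form at most three chains.

Each chain is a composition of contexts $s@\square$ and $\square@s$, with $s$ of size at most $m$. Group them greedily into contexts of size at most $m$. Two consecutive groups have total size greater than $m$, so a chain has at most three groups. This gives at most $11$ pieces. ∎

### Coordinates and Types

For each $i$, take a complete deterministic automaton $B_i$ for the formula defining $f_i$, reading $X$ as a set of marked leaves. For $f_0$, use the formula "$t\in L$ and $X$ contains all nodes".

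A *coordinate* of a tree is a pair $\mu=(i,F)$, where $F$ is a set of states of $B_i$. Its value $x_\mu(o)$ is the optimal number of marks among the markings that lead $B_i$ into $F$. The optimum is a minimum or a maximum, as for $f_i$, and is undefined if there is no such marking. A coordinate of a context also specifies the state at the hole. Taking the accepting states for $F$ gives a coordinate $\mu_i$ whose value on $L$ is $f_i$.

The *type* of an object records whether it is a tree or a context, and whether each coordinate is undefined, zero or positive. There are finitely many types. The type of a tree determines membership in $L$, and on $L$ it determines which $f_i$ vanish. In an object of size $1$, all positive coordinates equal $1$.

Let $o=C[o_1,\dots,o_b]$. Once the states at the boundaries of the pieces are fixed, the pieces can be optimized independently. So $x_\mu(o)$ is the optimum of a fixed list of sums $\sum_jx_{\nu_j}(o_j)$, where sums with an undefined term are omitted.

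It follows that $C$ and the types of the pieces determine the type of $o$. For each positive coordinate $\mu$ of $o$, they also determine a function $F_\mu$ with
$$x_\mu(o)=F_\mu\bigl((x_\nu(o_j))_{j,\nu}\bigr).$$
Here $(j,\nu)$ ranges over the positive coordinates of the pieces, and $F_\mu$ is a minimum or a maximum of sums of at most $11$ variables. It is monotone and positively homogeneous on vectors with entries in $[0,\infty]$.

### The Decomposition Game

Fix an integer $N\ge22$. The vertices of the arena are the types of objects and one terminal vertex. The matrix indices are the clock and two indices $\mu^-,\mu^+$ for each coordinate $\mu$. So $k$ and $|V|$ have computable bounds independent of $N$. There are two kinds of moves at a type $T$.

**Stop.** This is allowed if $T$ is the type of an object of size $1$. The move is a single edge to the terminal vertex. Apart from the clock, its matrix is the max-plus identity.

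**Split.** Choose a pattern $C$ and types $T_1,\dots,T_b$ that yield $T$. For every positive coordinate $\mu$ of $T$, choose vectors $\theta_\mu^-$ over $\{0,\frac1N,\dots,1\}$ and $\theta_\mu^+$ over $\{\frac1N,\dots,1,\infty\}$ such that
$$F_\mu(\theta_\mu^-)\ge1-11/N,\qquad F_\mu(\theta_\mu^+)\le1+11/N.\tag{9}$$
The move has $b$ edges. The $j$-th leads to $T_j$ and has entries
$$A(\mu^-,\nu^-)=\log_N\theta_\mu^-(j,\nu),\qquad A(\mu^+,\nu^+)=-\log_N\theta_\mu^+(j,\nu).$$
Here $\log_N0=-\infty$ and $\log_N\infty=\infty$. All other entries, except the clock, are $-\infty$.

Informally, the two vectors claim lower and upper bounds on the share of each piece in the value of $\mu$. Say that a real $a$ *bounds* an index $p$ in a plan if $A_w(p,q)\le a$ for all its plays $w$ and all $q$.

**Lemma 4.**

1. *For every object $o$ of size at most $2^h$, there is a complete plan from its type, of height at most $h+1$, with the following property. For every positive coordinate $\mu$, the number $-\log_Nx_\mu(o)$ bounds $\mu^-$ and $\log_Nx_\mu(o)$ bounds $\mu^+$.*
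2. *For every complete plan from a type $T$, of height at most $h$, there is an object $o$ of type $T$ such that, for every positive coordinate $\mu$ and real $a$,*
$$a\text{ bounds }\mu^-\ \Longrightarrow\ x_\mu(o)\ge(1-11/N)^hN^{-a},$$
$$a\text{ bounds }\mu^+\ \Longrightarrow\ x_\mu(o)\le(1+11/N)^hN^{a}.$$

*Proof.* (1) We use induction on $h$. For $h=0$, play Stop. Otherwise decompose $o$ by Lemma 3 with $m=2^{h-1}$.

The ratios $x_\nu(o_j)/x_\mu(o)$ form a vector on which $F_\mu$ equals $1$. To obtain $\theta_\mu^-$, cap these ratios at $1$ and round them down to multiples of $1/N$. A sum that was at least $1$ remains at least $1-11/N$. To obtain $\theta_\mu^+$, replace ratios above $1$ by $\infty$ and round the others up. A sum that was at most $1$ remains at most $1+11/N$. So (9) holds, whether $F_\mu$ is a minimum or a maximum.

Continue with the plans of the pieces. The required bounds follow by induction from
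$$\theta_\mu^-(j,\nu)\le x_\nu(o_j)/x_\mu(o)\le\theta_\mu^+(j,\nu).$$

(2) We use induction on the plan. If its first move is Stop, take an object of size $1$ and type $T$. Every bound $a$ is then nonnegative, and both implications hold.

If the first move is Split, let $o_j$ be given by the $j$-th subplan, and put $o=C[o_1,\dots,o_b]$. Suppose that $a$ bounds $\mu^-$. Whenever $\theta_\mu^-(j,\nu)>0$, the number $a-\log_N\theta_\mu^-(j,\nu)$ bounds $\nu^-$ in the $j$-th subplan. Hence
$$x_\nu(o_j)\ge(1-11/N)^{h-1}N^{-a}\,\theta_\mu^-(j,\nu),$$
which also holds when the last factor is zero. Similarly, if $a$ bounds $\mu^+$, then
$$x_\nu(o_j)\le(1+11/N)^{h-1}N^{a}\,\theta_\mu^+(j,\nu).$$
In both cases, apply $F_\mu$ and use (9). ∎

### Main Result

For real $n>1$, define
$$\pi_n(t)=\bigl(\log_nf_0^+(t),\dots,\log_nf_d^+(t)\bigr),\qquad S_n=\{\pi_n(t):t\in L,\ |t|\le n\}.$$
The set $S_n$ is a finite subset of $[0,1]^{d+1}$. Hausdorff distances refer to the maximum norm.

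**Theorem 2.** *For every nonempty regular tree language $L$ and regular measures $f_1,\dots,f_d$ on $L$, the sets $S_n$ converge to a nonempty compact set $S$. From $L$ and the measures one can compute an integer $c$ such that, for $0<\varepsilon\le1/2$, the Hausdorff distance between $S_n$ and $S$ is at most $\varepsilon$ whenever*
$$\log_2\log_2n\ge\varepsilon^{-c}.$$

*Proof.* We first establish a transfer property, for a threshold $n_0=2^{2^{\varepsilon^{-c}}}$ with computable $c$:

> If $n,n'\ge n_0$ and $t\in L$ has size at most $n$, then some $t'\in L$ satisfies $\|\pi_{n'}(t')-\pi_n(t)\|_\infty\le\varepsilon$.

Use the decomposition game with $N=\lceil132/\varepsilon\rceil$, starting from the type of $t$. Put
$$y=\pi_n(t),\qquad r=\log_Nn,\qquad r'=\log_Nn',\qquad\Lambda=2\log_2N.$$
Define $\lambda$ to be $-\Lambda$ on the clock. For each $i$ with $f_i(t)>0$, let it be $y_i$ on $\mu_i^-$ and $-y_i$ on $\mu_i^+$. Its other entries are $-\infty$.

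The plan for $t$ from Lemma 4(1) has height at most $\lceil\log_2n\rceil+1\le\Lambda r$. Also $ry_i=\log_Nf_i(t)$ whenever $f_i(t)>0$. So all its plays have $g_r=0$, and $\operatorname{val}(r)=0$.

For a suitable computable $c$, Proposition 1 applies with precision $\varepsilon/2$ and gives $\operatorname{val}(r')\le\varepsilon r'/2$. An optimal plan for $r'$ therefore has height
$$h\le(\Lambda+\varepsilon/2)r'\le3\log_2n'.$$
In this plan, for each $i$ with $f_i(t)>0$, the number $(\varepsilon/2-y_i)r'$ bounds $\mu_i^-$ and $(\varepsilon/2+y_i)r'$ bounds $\mu_i^+$.

Lemma 4(2) gives a tree $t'$ of the same type as $t$. Thus $t'\in L$, and the same measures vanish on both trees. Since $|\log_2(1\pm11/N)|\le22/N$, both factors $(1\pm11/N)^h$ lie between $(n')^{-\varepsilon/2}$ and $(n')^{\varepsilon/2}$. For every nonvanishing measure we obtain
$$(n')^{y_i-\varepsilon}\le f_i(t')\le(n')^{y_i+\varepsilon}.$$
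This proves the transfer property.

Now let $n,n'\ge n_0^2$, and transfer a point $y\in S_n$ to the scale $n''=(n')^{1/(1+\varepsilon)}$. The resulting tree has size at most $(n'')^{1+\varepsilon}=n'$. Its vector
$$\pi_{n'}(t')=\pi_{n''}(t')/(1+\varepsilon)$$
belongs to $S_{n'}$ and is within $2\varepsilon$ of $y$. By symmetry, $S_n$ and $S_{n'}$ are within Hausdorff distance $2\varepsilon$.

Increase $c$ so that these sets are nonempty. The nonempty compact subsets of $[0,1]^{d+1}$ form a complete metric space, so the limit $S$ exists. Replacing $\varepsilon$ by $\varepsilon/2$ and increasing $c$ once more gives the stated bound. ∎

### Computable Exponents

**Corollary 1.** *Let $f,g$ be regular measures on a nonempty regular language $L$. The following numbers exist and are computable:*

1. *the worst-case exponent $\displaystyle\lim_{n\to\infty}\log_n\max_{t\in L,\,|t|\le n}f^+(t)$;*
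2. *for rational $\gamma\ge0$, the relative exponent $\displaystyle\lim_{n\to\infty}\log_n\max_{t\in L,\,|t|\le n}\frac{f^+(t)}{g^+(t)^\gamma}$;*
3. *if $L$ is infinite, the best-case exponent $\displaystyle\liminf_{t\in L,\,|t|\to\infty}\log_{|t|}f^+(t)$.*

*Proof.* Apply Theorem 2 with $f_1=f$ and $f_2=g$. Each $S_n$ can be computed by enumerating trees. The first two numbers are the maxima of $y_1$ and $y_1-\gamma y_2$ on $S$, and the maxima on $S_n$ approximate them with a known error.

For the third, every accumulation point of $\pi_{|t|}(t)$ as $|t|\to\infty$ belongs to $S$. Conversely, if $\pi_n(t_n)\to y\in S$ with $y_0>0$, then $\pi_{|t_n|}(t_n)\to y/y_0$. So the third number is
$$\beta=\min\{y_1:y\in S,\ y_0=1\}.$$
Moreover, since $y_1\le y_0\le1$ on $S$, every $y\in S$ with $y_0>0$ satisfies $\beta\le y_1/y_0\le y_1+1-y_0$. Hence, if $S_n$ is within $\varepsilon\le1/4$ of $S$, the number $\min\{y_1:y\in S_n,\ y_0\ge1-\varepsilon\}$ is within $3\varepsilon$ of $\beta$. ∎

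**Corollary 2.** *For every schema $D$, pruning strategy $P$ and regular query $Q$, the instability exponent*
$$\alpha(D,P,Q)=\lim_{n\to\infty}\log_n\max_{t\in L(D),\,|t|\le n}\operatorname{def}^+_{D,P,Q}(t)$$
*exists and is computable. The same holds with $\operatorname{def}^+_{\mathcal U,P,Q}/\operatorname{def}^+_{D,P,Q}$ in place of $\operatorname{def}^+_{D,P,Q}$, which gives the exponent of the largest saving due to the schema.*

*Proof.* By Lemma 1, both defects are regular measures on $L(D)$. Apply Corollary 1. ∎

### Other Instances

**Weighted tree automata.** Consider a min-plus or max-plus tree automaton with transition weights in $\{0,\dots,W\}$, restricted to the trees that have an accepting run. Let $f(t)$ be the optimal number of nodes of positive weight in such a run. This is a regular measure, and the value of the automaton lies between $f(t)$ and $Wf(t)$. So Corollary 1 applies to these automata.

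**Partial annotations.** Let a regular language of annotated trees describe the annotations that a user might intend. The least number of nodes whose annotations single out the intended one on a given tree is a teaching complexity in the sense of [Goldman & Kearns, 1995]. It is a regular measure on that language, so its growth exponent is computable.

**Graphs.** A graph of bounded treewidth can be encoded by a labelled tree on its own vertices, in such a way that MSO properties of vertex and edge sets translate to the tree. The length of a longest cycle becomes a regular measure. By Corollary 1(3), the shortness exponent [Grünbaum & Walther, 1973] of every infinite MSO-definable graph class with a given treewidth bound is computable.

## 6. Possible Exponents

In this section, matrix products are the ordinary ones, and $\|\cdot\|$ is the largest row sum. For a finite nonempty family $(M_a)_{a\in\Gamma}$ of nonnegative square matrices, write $M_u$ for the product along a word $u$. The *joint spectral radius* of the family is
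$$\rho=\lim_{h\to\infty}\max_{|u|=h}\|M_u\|^{1/h}=\inf_{h\ge1}\max_{|u|=h}\|M_u\|^{1/h}.$$

**Theorem 3.** *Suppose that the matrices have nonnegative integer entries and row sums at most an integer $b\ge2$. One can construct a regular query whose instability exponent, for the universal schema and path-only pruning, is $\log_b\max(1,\rho)$.*

*Proof.* Let the matrices have dimension $\kappa$, and use the alphabet $\Gamma\cup\{\mathit{yes},\#\}$.

*The query.* We define when a node *satisfies* an index $q$:

- A *yes*-node satisfies all indices.
- A $\#$-node satisfies none.
- A node labelled $a\in\Gamma$ satisfies $q$ if $M_a(q,p)$ copies of each index $p$ can be assigned to pairwise distinct children, each satisfying the index assigned to it.

These properties are regular, since children need only be counted up to $b$.

Let $L_0$ be the regular language generated by $t::=\mathit{yes}(\#)\mid a(t_1,\dots,t_b)$ with $a\in\Gamma$. The query selects the root if it satisfies every index. In addition, it selects all leaves if $t\notin L_0$.

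*The defect.* Outside $L_0$, path-only pruning keeps everything, so the defect is zero. On $L_0$, it keeps just the root.

For $t\in L_0$, let $c_q(t)$ be the least size of a prefix whose root satisfies $q$ when all pruned subtrees are replaced by $\#$. A stable prefix containing the root must have this property for every $q$.

Conversely, the union of optimal prefixes for all $q$ is stable. Its root satisfies all indices in every completion. It contains no leaf of $t$, so its other nodes are never selected. Therefore
$$\max_qc_q(t)\le\operatorname{def}(t)+1\le\kappa\max_qc_q(t).$$
The vector $c(\mathit{yes}(\#))$ is the all-ones vector $\mathbf 1$. For $t=a(t_1,\dots,t_b)$, the number $c_q(t)$ is one plus the least total cost of an assignment, where assigning $p$ to $t_j$ costs $c_p(t_j)$.

*Lower bound.* For a word $u$ of length $h$, label the first $h$ levels of a complete $b$-ary tree by the letters of $u$, and put $\mathit{yes}(\#)$ below them. This tree has at most $3b^h$ nodes, and $c(t)\ge M_u\mathbf 1$. For a suitable $u$, some coordinate is at least $\rho^h$.

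*Upper bound.* A uniformly random injective assignment sends each copy of an index to a uniformly random child. The optimum is at most the average, so
$$c(a(t_1,\dots,t_b))\le\mathbf 1+\frac1b\sum_{j=1}^bM_a\,c(t_j).$$
Let $u(v)$ be the word of labels strictly above a node $v$. Unfolding the inequality gives
$$c(t)\le\sum_{v\text{ not labelled }\#}b^{-|u(v)|}M_{u(v)}\mathbf 1.$$

If $\rho=b$, the trivial bound $\operatorname{def}(t)\le|t|$ suffices. Otherwise take any $\rho'$ with $\max(1,\rho)<\rho'<b$, so that $\|M_u\|=O((\rho')^{|u|})$. Let $|t|\le n$ and $h=\lceil\log_bn\rceil$. At most $b^j$ nodes have depth $j$, so every coordinate of the sum is
$$O\Bigl(\sum_{j\le h}(\rho')^j+n(\rho'/b)^h\Bigr)=O\bigl(n^{\log_b\rho'}\bigr).$$
Letting $\rho'$ decrease to $\max(1,\rho)$ completes the proof. ∎

**Corollary 3.** *Already for the universal schema and path-only pruning, instability exponents are dense in $[0,1]$ and include transcendental numbers. It is undecidable whether the exponent of a given regular query is at most $1/2$.*

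*Proof.* The $1\times1$ matrix $(j)$, with $1\le j\le b$, gives the exponent $\log_bj$. These numbers are dense, and $\log_32$ is transcendental by the Gelfond–Schneider theorem.

It is undecidable whether a finite family of nonnegative rational matrices has joint spectral radius $\rho\le1$ [Blondel & Tsitsiklis, 2000]. Given such a family, choose an integer $m\ge2$ that clears all denominators and bounds all row sums. Multiply the matrices by $m$, and apply Theorem 3 with $b=m^2$. The resulting exponent $\log_{m^2}\max(1,m\rho)$ is at most $1/2$ exactly when $\rho\le1$. ∎

## Summary

- Any finite family of regular measures on a regular tree language has a limiting set of growth exponents, which can be approximated to any precision.
- Stability therefore extends to a numerical scale, on which both the difficulty of a regular query and the benefit of a schema are computable.
- The scale is dense, and exact comparisons on it are undecidable.

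## Perspectives

- **Finer growth.** Exponents ignore factors $n^{o(1)}$, so exponent zero does not imply stability. Can two measures be compared polynomially without reference to the size of the tree?
- **Efficiency.** The bound in Theorem 2 is far from practical. What is the complexity of approximating the exponent for DTDs and XPath queries?
- **Learning.** Our results describe how much context a known query needs, and do not provide a learning algorithm. Can an interactive learner find nearly minimal stable prefixes while the query is still unknown?
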